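# Globally Optimal Hyperplane-Based Vector Quantization in Fixed Dimension With Arbitrary Noise Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the design of one-bit hyperplane quantizers for $N\ge p$ sensors that observe a $p$-dimensional parameter in independent Gaussian noise. The criterion is the trace of the Cramér–Rao bound (CRB) at the optimal thresholds. For noise covariances proportional to a common matrix, Fang and Li gave a lower bound and a design that approaches it. For general covariances they gave an iteration with no global guarantee. We show that, for every fixed $p$ and arbitrary rational positive definite covariances, a design within a factor $1+\varepsilon$ of the global optimum can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. The same task is NP-hard when $p$ is part of the input. We also extend their lower bound to arbitrary covariances. If the leverage $\delta$ of the sensors is at most $1/(8\ln 4p)$, simple rounding attains this bound within relative error $O(\min\{\delta,p\delta^2\})$, and this order is sharp. For proportional covariances we give the exact optimum in closed form.

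**Index Terms**—Cramér–Rao bound, distributed estimation, global optimization, one-bit quantization, semidefinite relaxation.

## I. INTRODUCTION

A sensor that observes a vector and may transmit only one bit has to decide which direction to report on. A hyperplane quantizer makes this decision through a compression vector: it projects the observation onto that vector and compares the result with a threshold. The fusion center needs information about every direction, so the compression vectors must be designed jointly.

Fang and Li [1] formulated this design as the minimization of the trace of the CRB. Their most general theorem [1, Theorem 4] concerns covariances $\mathbf R_n=\sigma_n^2\mathbf R$. It bounds the objective below by
$$
\frac{(\operatorname{tr}\mathbf R^{1/2})^2}{K},\qquad K=\sum_{n=1}^N\sigma_n^{-2}. \tag{1}
$$
Their design assigns an eigenvector of $\mathbf R$ to each sensor. It attains (1) when the weights $\sigma_n^{-2}$ can be split into groups in exactly prescribed proportions. The sequel [2] studies unquantized compression under the same noise model. For arbitrary covariances, [1] proposes a Gauss–Seidel iteration and leaves open how far its output is from the global minimum.

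Related problems have been studied in experimental design. When all measurements come from one common list, the convex relaxation of A-optimal design can be rounded within a factor $N/(N-p+1)$ [3]. When each measurement has its own finite list, the problem is very hard to approximate [4]. In fixed dimension, Brown, Laddha and Singh [5] give an approximation scheme for the smallest-eigenvalue criterion whose running time has exponent $O(p\log p/\varepsilon^2)$. Running times polynomial in $\log(1/\varepsilon)$ are known for quadratic programs with a fixed number of constraints [6], [7], but the present problem has one constraint per sensor. Finally, Bonnans *et al.* [8] bound the relaxation gap of problems with $N$ agents and a $q$-dimensional aggregate by $O(\min\{q,N\}/N^2)$. They assume a Lipschitz gradient, which the trace of the inverse does not have.

In this paper we remove the proportionality assumption. The main result, Theorem 1, solves the design problem to any precision in polynomial time for each fixed $p$. It needs no bound on condition numbers and does not require $N\gg p$. Theorem 2 shows that fixing $p$ is necessary unless P $=$ NP. Theorem 3 extends (1) to arbitrary covariances, with inexpensive designs that approach the bound when no sensor dominates, and Theorem 5 shows that their error has the best possible order. Theorem 4 gives the exact optimum in the model of [1]. It is a short application of the Schur–Horn theorem, and its case $\mathbf R=\mathbf I$ is known in frame theory [9].

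We write $\mathbf A\preceq\mathbf B$ for the semidefinite order, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A top eigenvector is one belonging to the largest eigenvalue $\lambda_{\max}$. Throughout, $q=p(p+1)/2$ is the dimension of the space of symmetric $p\times p$ matrices.

Section II states the problem. Section III develops the designs, Section IV analyzes their performance, and Section V concludes. Proofs are given in the appendices.

## II. PROBLEM FORMULATION

Sensor $n$ observes $\boldsymbol\theta+\mathbf w_n\in\mathbb R^p$, where the $\mathbf w_n\sim\mathcal N(\mathbf 0,\mathbf R_n)$ are independent and $\mathbf R_n\succ\mathbf 0$. It transmits whether $\mathbf c_n^T(\boldsymbol\theta+\mathbf w_n)$ exceeds a threshold. As shown in [1, Section IV], the best threshold is $\mathbf c_n^T\boldsymbol\theta$, and it can be approached by feedback. At these thresholds the trace of the CRB is $\frac\pi2 f(\mathbf c)$, where
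$$
f(\mathbf c)=\operatorname{tr}\mathbf S^{-1},\qquad \mathbf S=\sum_{n=1}^N\frac{\mathbf c_n\mathbf c_n^T}{\mathbf c_n^T\mathbf R_n\mathbf c_n}. \tag{2}
$$
The trace of the inverse of a singular matrix is taken to be $+\infty$. We seek the minimum $f^*$ of (2) over nonzero $\mathbf c_1,\dots,\mathbf c_N$. This is problem (21) of [1]. The case $p=1$ is trivial and $f\equiv\infty$ for $N<p$, so we assume $N\ge p\ge2$.

## III. COMPRESSION VECTOR DESIGN

### A. Optimal Solution: Arbitrary $\mathbf R_n$

*Theorem 1:* Fix $p$. There is a deterministic algorithm that, given rational positive definite $\mathbf R_1,\dots,\mathbf R_N$ and $\varepsilon=2^{-b}$ with $b$ a positive integer, returns rational compression vectors satisfying
$$
f(\mathbf c)\le(1+\varepsilon)f^*.
$$
The number of bit operations is polynomial in $b$ and the bit length of the matrices.

*Proof:* See Appendix C. ∎

The algorithm rests on two lemmas. For invertible matrices $\mathbf A_n$ and nonzero vectors $\mathbf x_n$, put
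$$
\mathbf H(\mathbf x)=\sum_n\frac{\mathbf A_n\mathbf x_n\mathbf x_n^T\mathbf A_n^T}{|\mathbf x_n|^2},\qquad h(\mathbf x)=\operatorname{tr}\mathbf H(\mathbf x)^{-1}. \tag{3}
$$
When $\mathbf A_n=\mathbf R_n^{-1/2}$ and $\mathbf c_n=\mathbf A_n\mathbf x_n$, this is (2).

*Lemma 1:* Let $\mathbf E_1,\dots,\mathbf E_N$ be symmetric, and let $\mathbf x$ minimize $h(\mathbf x)-\sum_n\mathbf x_n^T\mathbf E_n\mathbf x_n$ over unit vectors. Put $\mathbf Y=\mathbf H(\mathbf x)^{-2}$. Then, for all but at most $q$ indices $n$, the vector $\mathbf x_n$ is a top eigenvector of $\mathbf A_n^T\mathbf Y\mathbf A_n+\mathbf E_n$.

*Proof:* See Appendix A. ∎

*Lemma 2:* Fix $p$. Given an integer $k\ge1$, one can compute in time polynomial in $k$ a matrix polynomial $\mathbf F$ and a scalar polynomial $g$ in the entries of a symmetric matrix $\mathbf C$, with rational coefficients and degrees polynomial in $k$, that have the following property. If $\|\mathbf C\|\le1$ and the eigenvalues of $\mathbf C$ are pairwise at least $2^{-k}$ apart, then $g(\mathbf C)\ne0$ and
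$$
\|\mathbf F(\mathbf C)/g(\mathbf C)-\mathbf u\mathbf u^T\|\le2^{-k},
$$
where $\mathbf u$ is a unit top eigenvector of $\mathbf C$.

*Proof:* See Appendix B. ∎

*Proposed strategy:* Choose small matrices $\mathbf E_n$ that break ties between eigenvalues. Enumerate the sets of at most $2q$ exceptional sensors, and leave their vectors free. Use Lemma 2 to express all other vectors as polynomials in one unknown matrix $\mathbf Y$ and one unknown vector $\mathbf z$. Then minimize over the resulting $O(p^3)$ real unknowns.

*Remarks:* With $\mathbf E_n=\mathbf 0$, Lemma 1 says that in every optimal design all but $q$ sensors maximize $\mathbf c^T\mathbf S^{-2}\mathbf c/\mathbf c^T\mathbf R_n\mathbf c$. Its proof is a dimension count in the spirit of the Shapley–Folkman lemma [10] and Pataki's rank bound [11].

Lemma 1 alone does not give Theorem 1, because a sum of $N$ algebraic functions of $\mathbf Y$ can have degree exponential in $N$. Lemma 2 avoids this difficulty. It uses Newman's rational approximation of $|x|$ [12] within a spectral splitting iteration; see [13] for rational spectral splitting in numerical linear algebra.

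The exponent of the running time grows with $p$, and we do not claim that the algorithm is practical. Some superpolynomial dependence on $p$ is unavoidable.

*Theorem 2:* If $p$ is part of the input, no algorithm has the guarantee and polynomial running time of Theorem 1 unless P $=$ NP.

*Proof:* See Appendix D. ∎

### B. Near-Optimal Solution: Arbitrary $\mathbf R_n$

Dropping the rank-one requirement on the summands of (2) gives the semidefinite program
$$
L=\min\Big\{\operatorname{tr}\Big(\sum_n\mathbf X_n\Big)^{-1}:\ \mathbf X_n\succeq\mathbf 0,\ \operatorname{tr}(\mathbf R_n\mathbf X_n)=1\Big\}. \tag{4}
$$
The optimal sum $\mathbf M=\sum_n\mathbf X_n$ is unique by strict convexity. Define the *leverage*
$$
\delta=\max_n\lambda_{\max}(\mathbf R_n^{-1}\mathbf M^{-1}).
$$
It is the least number such that $\mathbf M^{-1}\preceq\delta\mathbf R_n$ for all $n$. It is small when the whole network is much more accurate than any single sensor.

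*Theorem 3:* For arbitrary positive definite covariances,
$$
f^*\ge L=\max_{\mathbf Y\succ\mathbf 0}\frac{(\operatorname{tr}\mathbf Y)^2}{\sum_n\lambda_{\max}(\mathbf Y\mathbf R_n^{-1}\mathbf Y)}. \tag{5}
$$
Given a solution of (4), the following designs can be obtained with polynomially many arithmetic operations and square roots.

1. If $p\delta<1$, a deterministic design satisfies $f(\mathbf c)\le\big(1+\frac{p\delta^2}{1-p\delta}\big)L$.
2. If $\delta\le1/(8\ln4p)$, a random design satisfies $f(\mathbf c)\le(1+4\delta)L$ with probability at least $1/4$.

In particular, $f^*\le(1+8\min\{\delta,p\delta^2\})L$ whenever $\delta\le1/(8\ln 4p)$.

*Proof:* See Appendix E. ∎

*Proposed strategy:* Write $\mathbf X_n=\sum_j\pi_{nj}\mathbf v_{nj}\mathbf v_{nj}^T$ with at most $p$ terms, where $\pi_{nj}>0$ and $\mathbf v_{nj}^T\mathbf R_n\mathbf v_{nj}=1$. Then $\sum_j\pi_{nj}=1$. Sensor $n$ uses one of the $\mathbf v_{nj}$. In the first design it is selected by the procedure of Lemma 4 in Appendix E. In the second it is drawn independently with probabilities $\pi_{nj}$.

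*Remarks:* Taking $\mathbf Y=\mathbf I$ in (5) gives the general bound (33) of [1]. When $\mathbf R_n=\sigma_n^2\mathbf R$, the choices $\mathbf Y=\mathbf R^{1/2}$ and $\mathbf X_n=\sigma_n^{-2}\mathbf R^{-1/2}/\operatorname{tr}\mathbf R^{1/2}$ show that $L$ equals (1).

If all eigenvalues of all the $\mathbf R_n$ lie in $[\sigma^2,\kappa\sigma^2]$, then $\delta\le\kappa p/N$, as shown at the end of Appendix E. For $N\ge2\kappa p^2$, the first design therefore has relative error at most $2\kappa^2p^3/N^2$.

### C. Optimal Solution: $\mathbf R_n=\sigma_n^2\mathbf R$

Let $\mathbf R=\mathbf U\operatorname{diag}(d_1,\dots,d_p)\mathbf U^T$, with $\mathbf U$ orthogonal and $d_1\ge\dots\ge d_p$. Order the weights $w_n=\sigma_n^{-2}$ so that $w_1\ge\dots\ge w_N$. Put
$$
s_k=\sum_{i\le k}\sqrt{d_i}\quad(0\le k\le p),\qquad W_k=\sum_{n\le k}w_n\quad(0\le k<p),\qquad W_p=K.
$$
Let $\gamma_i$ be the slope on $[s_{i-1},s_i]$ of the least concave majorant of the points $(s_k,W_k)$, $0\le k\le p$.

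*Theorem 4:* For $\mathbf R_n=\sigma_n^2\mathbf R$ and every $N\ge p$,
$$
f^*=\sum_{i=1}^p\frac{\sqrt{d_i}}{\gamma_i}. \tag{6}
$$
The bound (1) is attained if and only if $W_k/K\le s_k/s_p$ for all $k<p$. This holds whenever $w_1\le K/p$, and in particular for identical sensors.

*Proof:* See Appendix F. ∎

*Proposed strategy:* Find vectors $\mathbf z_n$ with $|\mathbf z_n|^2=w_n$ and $\sum_n\mathbf z_n\mathbf z_n^T=\mathbf U\operatorname{diag}(\gamma_i\sqrt{d_i})\mathbf U^T$, for example by the plane rotations of [14]. Take $\mathbf c_n=\mathbf R^{-1/2}\mathbf z_n$.

## IV. PERFORMANCE ANALYSIS

We first compare with designs restricted to eigenvectors of $\mathbf R$. For two identical sensors with $\mathbf R=\operatorname{diag}(4,1)$, eigenvectors give $f=5$, whereas $\mathbf c_{1,2}=(1,\pm\sqrt2)^T$ gives the optimum $9/2$.

More generally, take $N$ identical sensors with $\mathbf R=\operatorname{diag}(1,d,\dots,d)$ and let $d\to0$. An eigenvector design must spend $p-1$ sensors on the quiet coordinates, so its value is at least $1/(N-p+1)$. The optimum tends to $1/N$. The restriction thus costs a factor tending to at least $N/(N-p+1)$, which is $p$ when $N=p$.

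We next show that the error in Theorem 3 cannot be reduced by a better design, except for a constant factor.

*Theorem 5:* For every $p\ge2$ and $N\ge2p$, there are positive definite covariances with $\delta=p/N$ and
$$
f^*\ge\Big(1+\frac{\min\{\delta,p\delta^2\}}{400}\Big)L.
$$

*Proof:* See Appendix G. ∎

Hence, among networks with leverage $p/N$ and $N\ge8p\ln4p$, the worst-case value of $f^*/L-1$ has order $\min\{p/N,\,p^3/N^2\}$.

## V. CONCLUSION

For each fixed parameter dimension, the CRB-optimal hyperplane design problem can be solved to any precision in polynomial time, whatever the noise covariances. It is NP-hard when the dimension is unrestricted. For networks of small leverage, semidefinite rounding is a much cheaper alternative whose gap has the best possible order. For proportional covariances the optimum is explicit. All of these results concern the CRB at the optimal thresholds.

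## APPENDIX A
## PROOF OF LEMMA 1

Let $\Phi$ be the function being minimized, and put $\mathbf C_n=\mathbf A_n^T\mathbf Y\mathbf A_n+\mathbf E_n$. The gradient of $\operatorname{tr}\mathbf H^{-1}$ is $-\mathbf H^{-2}$. So, for unit vectors $\mathbf x'_n$ near $\mathbf x_n$,
$$
\Phi(\mathbf x')-\Phi(\mathbf x)=-\sum_n\big(\mathbf x_n'^T\mathbf C_n\mathbf x'_n-\mathbf x_n^T\mathbf C_n\mathbf x_n\big)+O\big(\|\mathbf H(\mathbf x')-\mathbf H(\mathbf x)\|^2\big). \tag{7}
$$
Stationarity on each sphere gives $\mathbf C_n\mathbf x_n=\mu_n\mathbf x_n$. Let $B$ be the set of $n$ with $\mu_n<\lambda_{\max}(\mathbf C_n)$. For $n\in B$, choose a unit top eigenvector $\mathbf y_n$ of $\mathbf C_n$. It is orthogonal to $\mathbf x_n$.

Suppose $|B|>q$. Then there are scalars $a_n$, not all zero, with
$$
\sum_{n\in B}a_n\mathbf A_n(\mathbf x_n\mathbf y_n^T+\mathbf y_n\mathbf x_n^T)\mathbf A_n^T=\mathbf 0.
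$$
Set $\mathbf x'_n=\cos(ta_n)\mathbf x_n+\sin(ta_n)\mathbf y_n$ for $n\in B$, and leave the other vectors unchanged. Then $\mathbf H(\mathbf x')-\mathbf H(\mathbf x)=O(t^2)$, and (7) equals
$$
-t^2\sum_{n\in B}a_n^2\big(\lambda_{\max}(\mathbf C_n)-\mu_n\big)+O(t^4).
$$
This is negative for small $t\neq0$, a contradiction. ∎

## APPENDIX B
## PROOF OF LEMMA 2

We first give an exact formula for $\mathbf u\mathbf u^T$. Let $\eta=2^{-k}/p$, and let $(\cdot)_+$ replace the negative eigenvalues of a matrix by zero. Define
$$
\mathbf B_0=\mathbf C+2\mathbf I,\qquad \mathbf B_{j+1}=\big(\mathbf B_j-(\tau_j-\eta)\mathbf I\big)_+,\qquad \tau_j=\frac{\operatorname{tr}\mathbf B_j^2}{\operatorname{tr}\mathbf B_j}. \tag{8}
$$
We claim that the spectrum of $\mathbf B_j$ lies in $[0,3]$, that its positive eigenvalues are $2^{-k}$ apart, and that $\mathbf u$ is a top eigenvector with eigenvalue $\lambda\ge\eta$. This holds for $j=0$.

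Assume it for $j$. The number $\tau_j$ is a weighted mean of the positive eigenvalues, in which $\lambda$ has weight at least $1/p$. Thus $\tau_j\le\lambda$, and the new top eigenvalue is at least $\eta$. If $\lambda$ is the only positive eigenvalue, then $\tau_j-\eta=\lambda-\eta\ge0$. Otherwise the smallest positive eigenvalue $\mu$ satisfies $\tau_j\ge\mu+2^{-k}/p=\mu+\eta$, so $\mu$ is sent to zero. In both cases the shift is nonnegative, zero eigenvalues stay zero, and the surviving eigenvalues keep their differences.

This proves the claim, and shows that the rank decreases until it equals one. Therefore
$$
\mathbf u\mathbf u^T=\mathbf B_{p-1}/\operatorname{tr}\mathbf B_{p-1}. \tag{9}
$$

Next we approximate $x_+$ by a dyadic variant of Newman's construction [12]. For $m\ge1$, let
$$
P(x)=\prod_{i=0}^m(x+2^{-i})^m,\qquad r(x)=\frac{xP(x)}{P(x)+P(-x)}.
$$
The denominator is an even polynomial with positive even-degree coefficients, so it has no real zeros. Since $r(x)-r(-x)=x$, the error $r(x)-x_+$ is even.

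For $0\le x\le2^{-m}$ we have $P(-x)\ge0$, so the error is at most $x$ in absolute value. For $2^{-m}\le x\le1$, all the ratios $|2^{-i}-x|/(2^{-i}+x)$ are at most $1$, and one of them is at most $1/3$. Hence $|P(-x)/P(x)|\le3^{-m}$. In both cases $|r(x)-x_+|\le2^{-m}$. Thus $4r(x/4)$ is within $2^{2-m}$ of $x_+$ on $[-4,4]$.

Replace $(\cdot)_+$ in (8) by this rational function. All exact and approximate iterates are diagonal in the eigenbasis of $\mathbf C$, so it suffices to compare their eigenvalue vectors. The exact maps in (8) and (9) are $O(\eta^{-2})$-Lipschitz on vectors with entries in $[-4,4]$ and sum at least $\eta/2$, with constants depending only on $p$. The exact iterates have sum at least $\eta$, and the exact arguments of $(\cdot)_+$ have spectrum in $[-3,3]$.

Take $m$ to be a sufficiently large multiple of $k$. By induction over the $p$ steps, the approximate iterates stay in the region above and their arguments stay in $[-4,4]$. The final error is $O(\eta^{-2p}2^{-m})\le2^{-k}$.

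Writing inverses as adjugates divided by determinants, each step is a rational map of degree $O(m^2)$ in $q$ variables. Its coefficients have polynomial bit length, and its denominator does not vanish at the iterates. Since $p$ is fixed, the composition can be expanded in polynomial time as $\mathbf F/g$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

We use the following facts [15, Chs. 13–14]. For first-order formulas over the reals with rational coefficients and a fixed number of variables, one can eliminate quantifiers, decide satisfiability, and produce a satisfying algebraic point. The time is polynomial in the number, degrees and coefficient lengths of the polynomials. The algebraic numbers produced have polynomial degree and bit length. In particular, they can be approximated in polynomial time, and the nonzero ones have magnitude at least $2^{-\mathrm{poly}}$.

*Step 1: Normalization.* Put $\epsilon=\varepsilon/20$. Compute rational $\mathbf A_n$ with $\|\mathbf A_n^T\mathbf R_n\mathbf A_n-\mathbf I\|\le\epsilon$, and define $h$ by (3). For $\mathbf c_n=\mathbf A_n\mathbf x_n$, termwise comparison of (2) and (3) gives
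$$
(1-\epsilon)h(\mathbf x)\le f(\mathbf c)\le(1+\epsilon)h(\mathbf x). \tag{10}
$$
Let $h^*=\min h$. Compute an integer $\Lambda$ of polynomial bit length such that $\|\mathbf A_n\|\le\Lambda$ and $1/\Lambda\le h^*\le\Lambda$. The lower bound comes from $h\ge1/\sum_n\|\mathbf A_n\|^2$. The upper bound comes from any rational design in which $\mathbf A_1\mathbf x_1,\dots,\mathbf A_p\mathbf x_p$ are the coordinate vectors.

Put $\xi=\epsilon/(8N\Lambda^3)$. We will use the following stability property.

(S) If $h(\mathbf x)\le2\Lambda$ and each direction $\mathbf x_n/|\mathbf x_n|$ moves by at most $\xi$, up to sign, then $h$ grows by a factor of at most $1+\epsilon$.

Indeed, $\mathbf H(\mathbf x)\succeq\mathbf I/(2\Lambda)$, and $\mathbf H$ changes by at most $2N\Lambda^2\xi=\epsilon/(4\Lambda)$ in norm.

*Step 2: Breaking ties.* For symmetric $\mathbf Y$ and $\mathbf E_n$, put
$$
\mathbf C_n(\mathbf Y)=(\mathbf A_n^T\mathbf Y\mathbf A_n+\mathbf E_n)/(5\Lambda^4).
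$$
The discriminant $\operatorname{disc}\mathbf C=\prod_{i<j}(\lambda_i-\lambda_j)^2$ is a nonzero polynomial in the entries of a symmetric matrix. Its zero set has dimension at most $q-1$.

For a set $T$ of $q+1$ sensors, let $\mathcal B_T$ be the set of tuples $(\mathbf E_n)_{n\in T}$ for which some $\mathbf Y$ satisfies $\operatorname{disc}\mathbf C_n(\mathbf Y)=0$ for all $n\in T$. Such a tuple is a linear function of $\mathbf Y$ and of $q+1$ matrices with zero discriminant. Hence
$$
\dim\mathcal B_T\le q+(q+1)(q-1)<q(q+1),
$$
and $\mathcal B_T$ has empty interior. Compute a quantifier-free description of $\mathcal B_T$, and let $Q_T$ be the product of the nonzero polynomials in it. Membership in $\mathcal B_T$ is locally constant where $Q_T\ne0$, so $Q_T$ vanishes on $\mathcal B_T$.

There are at most $N^{q+1}$ sets $T$, so $D=\sum_T\deg Q_T$ is polynomially bounded. Fix the entries of the $\mathbf E_n$ one at a time, keeping every $Q_T$ a nonzero polynomial in the remaining entries. At each choice at most $D$ values are forbidden, so one of any $D+1$ small rationals works. We obtain, in polynomial time, matrices with $\|\mathbf E_n\|\le\epsilon/(N\Lambda)$ that avoid every $\mathcal B_T$.

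On the compact ball $\|\mathbf Y\|_F\le4\Lambda^2$ we have $\|\mathbf C_n(\mathbf Y)\|\le1$, and each polynomial $\sum_{n\in T}\operatorname{disc}\mathbf C_n(\mathbf Y)$ is positive. Its minimum is defined by a formula in a fixed number of variables, so we can compute a positive lower bound for it of polynomial bit length. For a matrix of norm at most one, the discriminant is at most $4^q$ times the square of the smallest eigenvalue gap. We can therefore compute a polynomially bounded integer $k$ with the following property.

(G) For every $\mathbf Y$ in the ball, at most $q$ of the matrices $\mathbf C_n(\mathbf Y)$ have two eigenvalues closer than $2^{-k}$.

Increase $k$ so that also $2^{-k}\le\xi/(4Np)$, and compute $\mathbf F$ from Lemma 2.

*Step 3: A small family of designs.* For each set $J$ of at most $2q$ sensors, consider the designs in which $\mathbf x_n$ is free for $n\in J$ and
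$$
\mathbf x_n=\mathbf F(\mathbf C_n(\mathbf Y))\,\mathbf z,\qquad n\notin J. \tag{11}
$$
Here the symmetric matrix $\mathbf Y$ and the vector $\mathbf z\in\mathbb R^p$ are also free. There are at most $q+p+2qp$ real parameters. Every parameter value for which all $\mathbf x_n\ne\mathbf 0$ gives a feasible design, whether or not the hypothesis of Lemma 2 holds there.

We show that one of these designs is nearly optimal. Let $\mathbf x^*$ minimize the function in Lemma 1; a minimizer exists by compactness and lower semicontinuity. Then
$$
h(\mathbf x^*)\le h^*+2\epsilon/\Lambda\le(1+2\epsilon)h^*.
$$
The matrix $\mathbf Y=\mathbf H(\mathbf x^*)^{-2}$ satisfies $\|\mathbf Y\|_F\le h(\mathbf x^*)^2\le4\Lambda^2$. Let $J$ consist of the exceptions in Lemma 1 and in (G), and set $\mathbf x_n=\mathbf x_n^*$ for $n\in J$.

A uniformly random unit vector $\mathbf z$ satisfies $\Pr(|\mathbf z^T\mathbf x_n^*|\le t)\le pt$. By the union bound, some unit $\mathbf z$ has $|\mathbf z^T\mathbf x^*_n|\ge1/(2Np)$ for all $n$. For $n\notin J$, Lemma 2 shows that a nonzero multiple of (11) is within $2^{-k}$ of $(\mathbf z^T\mathbf x_n^*)\mathbf x_n^*$. Its direction is therefore within $4Np\,2^{-k}\le\xi$ of $\pm\mathbf x_n^*$. By (S), this design satisfies
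$$
h(\mathbf x)\le(1+\epsilon)(1+2\epsilon)h^*.
$$

*Step 4: Searching the family.* Put $Q=\prod_n|\mathbf x_n|^2$. Then $\tilde{\mathbf H}=Q\,\mathbf H(\mathbf x)$ is a polynomial matrix in the parameters. A design is feasible and has $h\le t$ exactly when
$$
Q>0,\qquad\det\tilde{\mathbf H}>0,\qquad Q\operatorname{tr}\operatorname{adj}\tilde{\mathbf H}\le t\det\tilde{\mathbf H}.
$$
These polynomials have a fixed number of variables, polynomial degree and polynomial coefficient length. They can be expanded and tested in polynomial time, and there are polynomially many sets $J$.

Bisect on $t\in[0,2\Lambda]$ to accuracy $\epsilon/\Lambda$ and extract an algebraic solution. Replace its vectors by rational ones whose directions differ by at most $\xi$, and output $\mathbf c_n=\mathbf A_n\mathbf x_n$. By (S) and (10),
$$
\frac{f(\mathbf c)}{f^*}\le\frac{(1+\epsilon)^2}{1-\epsilon}\big[(1+\epsilon)(1+2\epsilon)+\epsilon\big]\le1+\varepsilon.\qquad∎
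$$

## APPENDIX D
## PROOF OF THEOREM 2

The following lemma describes sensors that are accurate only on a line or a plane. It is also used in Appendix G.

*Lemma 3:* Let $V_n\subseteq\mathbb R^p$ be subspaces of dimensions $r_n\in\{1,2\}$, with orthogonal projections $\mathbf P_n$. Let $\tau_n>0$ satisfy $\sum_n\tau_n\mathbf P_n/r_n=\mathbf I$. For $\beta\ge1$, put
$$
\mathbf R_n=\frac{\mathbf P_n+\beta(\mathbf I-\mathbf P_n)}{\tau_n},\qquad \eta=\frac{3p}{\sqrt\beta},\qquad \Delta=\min_{\mathbf v_n\in V_n,\ |\mathbf v_n|^2=\tau_n}\Big\|\sum_n\mathbf v_n\mathbf v_n^T-\mathbf I\Big\|_F.
$$
Then $L=p$ and $\delta=\max_n\tau_n$. If $\Delta=0$, then $f^*=p$. In general,
$$
f^*\ge\frac p{1+\eta}+\frac{\Delta^2}{(1+\eta)^2(2+\eta)}. \tag{12}
$$

*Proof:* Taking traces gives $\sum_n\tau_n=p$. A feasible point of (4) has $\operatorname{tr}\mathbf X_n\le\tau_n$, so its value is at least $p$. The point $\mathbf X_n=\tau_n\mathbf P_n/r_n$ attains this value, with $\mathbf M=\mathbf I$. This proves everything except (12).

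Normalize a design so that $\mathbf c_n^T\mathbf R_n\mathbf c_n=1$. The components of $\mathbf c_n$ in $V_n$ and $V_n^\perp$ have squared norms at most $\tau_n$ and $\tau_n/\beta$. Hence $\mathbf c_n\mathbf c_n^T\preceq\mathbf v_n\mathbf v_n^T+3\tau_n\beta^{-1/2}\mathbf I$ for some $\mathbf v_n\in V_n$ with $|\mathbf v_n|^2=\tau_n$.

Thus $\mathbf S\preceq\hat{\mathbf S}+\eta\mathbf I$, where $\hat{\mathbf S}=\sum_n\mathbf v_n\mathbf v_n^T$ has trace $p$ and satisfies $\hat{\mathbf S}\preceq\sum_n\tau_n\mathbf P_n\preceq2\mathbf I$. Summing the identity
$$
\frac1{s+\eta}=\frac1{1+\eta}-\frac{s-1}{(1+\eta)^2}+\frac{(s-1)^2}{(1+\eta)^2(s+\eta)}
$$
over the eigenvalues $s$ of $\hat{\mathbf S}$ gives (12). ∎

We reduce from the NP-complete problem Partition [16]: given positive integers $k_1,\dots,k_m$, decide whether $\sum_i\pm k_i=0$ for some signs. Put $k=\sum_ik_i$, $\omega_i=\sqrt{k_i/k}$, $\theta^2=1/(20m)$ and $\mathbf D=\operatorname{diag}(1,-1)$.

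Let $p=4m+2$. Split $\mathbb R^p$ into two-dimensional blocks labeled $i'$ and $i''$ for $1\le i\le m$, and one block labeled $0$. For each $i$, introduce six planes supported on the blocks $(i',i'',0)$:
$$
\{\theta(\mathbf a,s\mathbf a,t\omega_i\mathbf a):\mathbf a\in\mathbb R^2\}\quad(s,t=\pm1),\qquad \{\sqrt2\,\theta(\mathbf a,s\mathbf D\mathbf a,\mathbf 0):\mathbf a\in\mathbb R^2\}\quad(s=\pm1).
$$
For each plane, let $\tau_n$ be the squared norm of the displayed vector when $|\mathbf a|=1$. These numbers sum to at most one, so $\mathbf G=\mathbf I-\sum\tau_n\mathbf P_n/2\succeq\mathbf I/2$. Add the $p$ lines spanned by the columns of $\mathbf G^{1/2}$, with $\tau_n$ equal to the squared column norms. Lemma 3 now applies.

The lines involve no choice. On a plane, the choice of a unit vector $\mathbf a$ is described by $\mathbf Z=\mathbf a\mathbf a^T-\mathbf I/2$, which is symmetric and traceless with $\|\mathbf Z\|_F=1/\sqrt2$. For item $i$, write $\mathbf Z_{st}$ and $\mathbf Z'_s$ for the two kinds of planes, and let $\bar{\mathbf Z}_i=\frac14\sum_{s,t}\mathbf Z_{st}$. Up to transposition, the possibly nonzero blocks of $(\sum_n\mathbf v_n\mathbf v_n^T-\mathbf I)/\theta^2$ are
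$$
\begin{aligned}
(i',i'):&\ \ 4\bar{\mathbf Z}_i+2(\mathbf Z'_++\mathbf Z'_-), &\quad (i',0):&\ \ \omega_i\textstyle\sum t\,\mathbf Z_{st},\\
(i'',i''):&\ \ 4\bar{\mathbf Z}_i+2\mathbf D(\mathbf Z'_++\mathbf Z'_-)\mathbf D, &\quad (i'',0):&\ \ \omega_i\textstyle\sum st\,\mathbf Z_{st},\\
(i',i''):&\ \ \textstyle\sum s\,\mathbf Z_{st}+2(\mathbf Z'_+-\mathbf Z'_-)\mathbf D, &\quad (0,0):&\ \ 4\textstyle\sum_i\omega_i^2\bar{\mathbf Z}_i.
\end{aligned}
$$
If a partition exists, take $\mathbf Z_{st}=\pm\mathbf D/2$ and $\mathbf Z'_s=\mp\mathbf D/2$ according to the sign of item $i$. All blocks vanish, so $f^*=p$.

Conversely, suppose every block has Frobenius norm at most $\zeta$. The two terms in block $(i',i'')$ are orthogonal, because the first is symmetric and traceless while the second is a multiple of a rotation. Hence the three sums $\sum s\mathbf Z_{st}$, $\sum t\mathbf Z_{st}$ and $\sum st\mathbf Z_{st}$ have norm at most $\zeta/\omega_i$. Each $\mathbf Z_{st}$ is then within $\zeta/\omega_i$ of $\bar{\mathbf Z}_i$.

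The sum of blocks $(i',i')$ and $(i'',i'')$ is $8\bar{\mathbf Z}_i$ plus a diagonal matrix. So the off-diagonal entry of $\bar{\mathbf Z}_i$ is $O(\zeta)$. It follows that $\bar{\mathbf Z}_i$ is within $O(\zeta/\omega_i)$ of $\pm\mathbf D/2$. Block $(0,0)$ now gives $|\sum_i\pm k_i|/k=O(m\zeta)$.

Take $\zeta=\Delta/\theta^2$. If no partition exists, we obtain $\Delta\ge\Delta_0=c/(m^2k)$ for an absolute rational constant $c\in(0,1)$. Choose $\beta$ so that $\eta=\Delta_0^2/(24p)$. Then (12) gives $f^*\ge p+\Delta_0^2/24$.

Finally, let $\varepsilon$ be the largest power of two not exceeding $\Delta_0^2/(200p)$. Replace each $\mathbf R_n$ by a rational matrix between $(1-\varepsilon)\mathbf R_n$ and $(1+\varepsilon)\mathbf R_n$. This takes polynomial time and changes $f$ by a factor in $[1-\varepsilon,1+\varepsilon]$. The value of a $(1+\varepsilon)$-optimal design then distinguishes the two cases. ∎

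## APPENDIX E
## PROOF OF THEOREM 3

Let $\lambda_n=\lambda_{\max}(\mathbf R_n^{-1}\mathbf M^{-2})$. By first-order optimality in (4), $\mathbf X_n$ maximizes $\operatorname{tr}(\mathbf M^{-2}\mathbf X)$ subject to its constraints. Hence
$$
\mathbf M^{-2}\preceq\lambda_n\mathbf R_n,\qquad\operatorname{tr}(\mathbf M^{-2}\mathbf X_n)=\lambda_n,\qquad\sum_n\lambda_n=L. \tag{13}
$$
Clearly $f^*\ge L$. By the Cauchy–Schwarz inequality,
$$
(\operatorname{tr}\mathbf Y)^2\le\operatorname{tr}(\mathbf M^{-1})\operatorname{tr}(\mathbf Y^2\mathbf M)\le L\sum_n\lambda_{\max}(\mathbf Y\mathbf R_n^{-1}\mathbf Y),
$$
and (13) gives equality at $\mathbf Y=\mathbf M^{-1}$. This proves (5).

Put $\mathbf W=\mathbf M^{-1}$ and $\mathbf u_{nj}=\mathbf M^{-1/2}\mathbf v_{nj}$. Then $|\mathbf u_{nj}|^2\le\delta$ and $\sum_{n,j}\pi_{nj}\mathbf u_{nj}\mathbf u_{nj}^T=\mathbf I$. By (13), the numbers $\mathbf u_{nj}^T\mathbf W\mathbf u_{nj}$ are at most $\lambda_n$ and average to $\lambda_n$, so they all equal $\lambda_n$.

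Select one $\mathbf u_n$ from each list and let $\mathbf E=\sum_n\mathbf u_n\mathbf u_n^T-\mathbf I$. Every selection has $\operatorname{tr}(\mathbf W\mathbf E)=0$. If $\mathbf I+\mathbf E\succ\mathbf 0$, the identity $(\mathbf I+\mathbf E)^{-1}=\mathbf I-\mathbf E+\mathbf E(\mathbf I+\mathbf E)^{-1}\mathbf E$ gives
$$
f(\mathbf c)=\operatorname{tr}\big(\mathbf W(\mathbf I+\mathbf E)^{-1}\big)\le L+\frac{\operatorname{tr}(\mathbf W\mathbf E^2)}{\lambda_{\min}(\mathbf I+\mathbf E)}. \tag{14}
$$

*Random design.* By independence, $\mathbb E\operatorname{tr}(\mathbf W\mathbf E^2)\le\sum_n\mathbb E\,|\mathbf u_n|^2\,\mathbf u_n^T\mathbf W\mathbf u_n\le\delta L$. So $\operatorname{tr}(\mathbf W\mathbf E^2)\le2\delta L$ with probability at least $1/2$.

The matrix Chernoff bound [17] applies to independent positive semidefinite summands of norm at most $\delta$ whose means add to $\mathbf I$. It states that their sum has an eigenvalue at most $1/2$ with probability at most $pe^{-1/(8\delta)}$. This is at most $1/4$, so (14) proves part 2.

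*Deterministic design.* We use a version for finite sets of Banaszczyk's Euclidean balancing theorem [18], with the same nearest-facet argument. Up to a constant it also follows from [19, Theorem 1.6].

*Lemma 4:* Let $\mathcal A_1,\dots,\mathcal A_N$ be finite subsets of a Euclidean space, each of diameter at most $D$. Let $\mathcal T$ be invertible and self-adjoint. Given $x=\sum_n\sum_{a\in\mathcal A_n}\pi_{na}a$, with each $(\pi_{na})_a$ a probability vector, one can find $a_n\in\mathcal A_n$ such that
$$
\Big|\mathcal T\Big(\sum_na_n-x\Big)\Big|^2\le\frac{D^2}4\operatorname{tr}\mathcal T^2.
$$

*Proof:* If the positive weights can be varied while preserving $x$ and each sum $\sum_a\pi_{na}$, vary them until one vanishes. Repeat until this is impossible, and discard the points of weight zero. The polytope $\mathcal P=\mathcal T\sum_n\operatorname{conv}\mathcal A_n$ is now affinely isomorphic to a product of simplices. The weights are affine functions on it, and $y=\mathcal Tx$ is in its relative interior.

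If $\mathcal P$ is not a point, let $y'$ be a nearest point to $y$ on its relative boundary. Put $\rho=|y-y'|$ and $e=(y-y')/\rho$. The relative ball of radius $\rho$ about $y$ lies in $\mathcal P$. Some weight $\pi_{na}$ vanishes at $y'$ and is nonnegative on this ball, so its gradient is $\alpha e$ with $\alpha>0$. Its value at $y+\rho e$ is $2\alpha\rho\le1$.

Let $a'$ be another point of $\mathcal A_n$. Moving unit weight from $a'$ to $a$ shows that
$$
1=\alpha\langle e,\mathcal T(a-a')\rangle\le\alpha D|\mathcal Te|.
$$
Hence $\rho\le D|\mathcal Te|/2$.

Continue from $y'$ in the face that contains it in its relative interior. The directions of this face are orthogonal to $e$. The successive directions $e_j$ are therefore orthonormal, and on reaching a vertex the squared displacement is at most $\frac{D^2}4\sum_j|\mathcal Te_j|^2\le\frac{D^2}4\operatorname{tr}\mathcal T^2$. Each step uses only linear algebra and removes at least one point. ∎

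Apply the lemma to the symmetric matrices with the Frobenius norm, taking $\mathcal A_n=\{\mathbf u_{nj}\mathbf u_{nj}^T\}_j$, $x=\mathbf I$ and $D^2=2\delta^2$. Let $\mathbf W'=\mathbf W/L+\mathbf I/p$, and let $\mathcal T$ be the positive square root of the map $\mathbf E\mapsto(\mathbf W'\mathbf E+\mathbf E\mathbf W')/2$. Only the inner product defined by $\mathcal T^2$ is needed for the computation. Since $\operatorname{tr}\mathcal T^2=\frac{p+1}2\operatorname{tr}\mathbf W'=p+1$, we obtain
$$
\frac{\operatorname{tr}(\mathbf W\mathbf E^2)}L+\frac{\|\mathbf E\|_F^2}p\le\frac{(p+1)\delta^2}2\le p\delta^2.
$$
Thus $\|\mathbf E\|\le p\delta$ and $\operatorname{tr}(\mathbf W\mathbf E^2)\le p\delta^2L$, and (14) proves part 1. The last assertion of the theorem follows from part 1 when $p\delta\le1/2$, and from part 2 otherwise. ∎

It remains to verify the leverage bound in Section III-B. Suppose $\sigma^2\mathbf I\preceq\mathbf R_n\preceq\kappa\sigma^2\mathbf I$. Some $\lambda_n$ is at most $L/N$, so (13) gives $\|\mathbf M^{-1}\|^2\le\kappa\sigma^2L/N\le\kappa\sigma^2p\|\mathbf M^{-1}\|/N$. Hence $\delta\le\|\mathbf M^{-1}\|/\sigma^2\le\kappa p/N$.

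## APPENDIX F
## PROOF OF THEOREM 4

We use the following form of the Schur–Horn theorem [20], [14]. Let $N\ge p$ and $w_1\ge\dots\ge w_N>0$. A matrix $\mathbf T\succeq\mathbf 0$ with eigenvalues $t_1\ge\dots\ge t_p$ can be written as $\sum_n\mathbf z_n\mathbf z_n^T$ with $|\mathbf z_n|^2=w_n$ if and only if
$$
\sum_{i\le k}t_i\ge\sum_{n\le k}w_n\quad(k<p),\qquad\sum_{i\le p}t_i=\sum_{n\le N}w_n. \tag{15}
$$

Put $\mathbf z_n=\sqrt{w_n}\,\mathbf R^{1/2}\mathbf c_n/|\mathbf R^{1/2}\mathbf c_n|$ and $\mathbf T=\sum_n\mathbf z_n\mathbf z_n^T$. The trace rearrangement inequality gives
$$
f(\mathbf c)=\operatorname{tr}(\mathbf R\mathbf T^{-1})\ge\sum_i\frac{d_i}{t_i},
$$
with equality for $\mathbf T=\mathbf U\operatorname{diag}(t_i)\mathbf U^T$. It remains to minimize the right side subject to (15).

Since $W_p>W_k$ for $k<p$, we have $\gamma_1\ge\dots\ge\gamma_p>0$. The sequence $t_i^*=\gamma_i\sqrt{d_i}$ is nonincreasing. Its partial sums are the values of the concave majorant, so it satisfies (15). Its objective value is (6).

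For any positive $t$ satisfying (15), convexity and summation by parts give
$$
\sum_i\frac{d_i}{t_i}-\sum_i\frac{d_i}{t_i^*}\ge-\sum_i\frac{t_i-t_i^*}{\gamma_i^2}=\sum_{k<p}\Big(\frac1{\gamma_{k+1}^2}-\frac1{\gamma_k^2}\Big)\sum_{i\le k}(t_i-t_i^*).
$$
The coefficients on the right are nonnegative. They are nonzero only at corners of the majorant, where $\sum_{i\le k}t_i^*=W_k\le\sum_{i\le k}t_i$. This proves (6).

Finally, $\sum_i\gamma_i\sqrt{d_i}=K$. By the Cauchy–Schwarz inequality, (6) is at least $s_p^2/K$, with equality exactly when all the $\gamma_i$ are equal. This means $W_k/K\le s_k/s_p$ for all $k$. If $w_1\le K/p$, then $W_k/K\le k/p\le s_k/s_p$. ∎

## APPENDIX G
## PROOF OF THEOREM 5

We apply Lemma 3 with every $\tau_n=\delta=p/N$. It suffices to specify $m\le N/2$ planes with $\sum\delta\mathbf P_n/2\preceq\mathbf I$. The remainder $\mathbf I-\sum\delta\mathbf P_n/2$ then has trace $(N-m)\delta$, and $N-m\ge p$. By (15), it is a sum of $N-m$ rank-one matrices of trace $\delta$. Their ranges supply the lines. As $\beta\to\infty$, the lower bound (12) on $f^*/L$ tends to $1+\Delta^2/(2p)$.

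For $p=2,3$, use a single plane. Then $\Delta^2=\delta^2/2$, and $\Delta^2/(2p)\ge p\delta^2/36$.

For $p\ge4$, let $k=\lfloor p/2\rfloor$ and $d=\min\{k-1,\lfloor2/\delta\rfloor\}$. Choose a simple graph on $k$ vertices with maximum degree at most $d$ and $m=\lfloor kd/2\rfloor$ edges. Note that $m\le N/2$. Identify the first $2k$ coordinates with $\mathbb R^k\otimes\mathbb R^2$, and associate with edge $ij$ the plane
$$
V_{ij}=\{(\mathbf e_i+\mathbf e_j)\otimes\mathbf a:\mathbf a\in\mathbb R^2\}.
$$
Since $(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T/2\preceq\mathbf e_i\mathbf e_i^T+\mathbf e_j\mathbf e_j^T$, we have $\sum\delta\mathbf P_{ij}/2\preceq(\delta d/2)\mathbf I\preceq\mathbf I$.

The lines involve no choice, and no other plane contributes to block $(i,j)$. So block $(i,j)$ of $\sum_n\mathbf v_n\mathbf v_n^T-\mathbf I$ equals $\frac\delta2(\mathbf a\mathbf a^T-\mathbf I/2)$ for a unit vector $\mathbf a$. Its squared Frobenius norm is $\delta^2/8$, whatever $\mathbf a$ is. Counting block $(j,i)$ as well gives $\Delta^2\ge m\delta^2/4$.

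Finally, $m\ge kd/3$, $k\ge2p/5$ and $d\ge\min\{p,1/\delta\}/5$. Therefore
$$
\frac{\Delta^2}{2p}\ge\frac{m\delta^2}{8p}\ge\frac{\min\{p\delta^2,\delta\}}{300}.
$$
In both cases a sufficiently large finite $\beta$ gives the stated bound. ∎
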